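\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{The Sharp Rate of Complete Traceability Fingerprinting Codes Resistant to Adversarial Noise and Averaging Attack of Known Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study binary fingerprinting codes of length $n$ that identify, with zero error, all members of a coalition of at most $t$ users who average their copies and add adversarial noise. The dealer is assumed to know the size of the coalition. The noise may change $\tau n$ coordinates arbitrarily and may also add a vector of Euclidean norm $\sqrt{\alpha n}/t$. We prove that for $4\tau+8\alpha<1$ the optimal rate is $(1-2\tau)\frac{\log_2t}{2t}(1+o(1))$, where first $n\to\infty$ and then $t\to\infty$. For $4\tau+8\alpha>1$ the rate is zero. The same formula gives the optimal rate of signature codes for the adder channel with a fraction $\tau<1/4$ of adversarial errors, and there the number of active users need not be known. The codes have twice the rate given by random coding. They are not explicit.
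\end{abstract}

\section{Introduction}\label{sec::intro}

A distributor of digital content can mark each copy with a signal that identifies its buyer. Several buyers (pirates) may respond by averaging their copies, which weakens every individual mark. Codes that still reveal the whole coalition were studied in~\cite{trappe,chengmiao}, and this property is called complete traceability.

The pirates may also add noise of their own choice~\cite{egorova2019}. If they can use arbitrary weights, noise makes complete traceability impossible~\cite{fan}. For equal weights, codes of positive rate were found in~\cite{egorova2020}. Vorobyev~\cite{vorobyev} then showed that the optimal rate for $t$ pirates has order $\log t/t$. When a fraction $\tau<1/4$ of the coordinates is corrupted, his codes have rate about $(1-2\tau)\frac{\log_2t}{6t}$, while the upper bound is about $\frac{\log_2t}{2t}$. These bounds are too far apart to show whether the noise costs any rate at all.

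We determine this cost asymptotically for large $t$, assuming that the dealer knows the number of pirates. Corrupted coordinates cost exactly the factor $1-2\tau$ of the Singleton bound, although the code is binary. Noise of bounded energy costs nothing in the leading term, up to the threshold beyond which the rate is zero. For coalitions of unknown size our codes give one candidate for each size, and the sharp constant for unique decoding remains open.

Section~\ref{sec::problem statement} describes the model, recalls earlier results and proves the upper bounds. The matching lower bound occupies Section~\ref{sec::main result}. Open questions are collected in Section~\ref{sec::conclusion}.

\section{Problem statement}\label{sec::problem statement}

We write $[M]=\{1,\ldots,M\}$, and $\log$ is the binary logarithm. The weight $\wt(\bs y)$ of a vector is the size of its support $\supp(\bs y)$. The Euclidean norm is $\norm{\bs y}$. By $\norm{\bs y}_{(T)}$ we mean the Euclidean norm of what is left of $\bs y$ after deleting $T$ entries of largest absolute value.

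A code is a binary $n\times M$ matrix $H$ with columns $\h_1,\ldots,\h_M$. User $x$ receives the host signal plus a combination of $n$ fixed orthonormal signals, with the entries of $\h_x$ as coefficients. A nonempty coalition $I\subset[M]$ averages its copies and adds noise. After subtracting the host signal and projecting on the orthonormal signals, the dealer sees
$$
\sigma(H\mid I)+\bs e,\qquad\text{where }\ \sigma(H\mid I)=\abs{I}^{-1}\sum_{x\in I}\h_x .
$$
Two restrictions on $\bs e$ are considered in~\cite{vorobyev}, one on its weight and one on its norm. We allow both kinds of noise at once. Call $\bs e$ a $(T,\delta)$-noise if $\bs e=\bs e'+\bs e''$ with real vectors satisfying $\wt(\bs e')\le T$ and $\norm{\bs e''}\le\delta$.

\begin{definition}\label{def::code}
A binary matrix $H$ is a $(t,T,\delta)$-complete traceability code for known size if
$$
\sigma(H\mid I_1)+\bs e_1\ne\sigma(H\mid I_2)+\bs e_2
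$$
for all distinct coalitions with $\abs{I_1}=\abs{I_2}\le t$ and all $(T,\delta)$-noises $\bs e_1,\bs e_2$.
\end{definition}

An equivalent requirement is that all such pairs of coalitions satisfy
\begin{equation}\label{eq::distance}
\norm{\sigma(H\mid I_1)-\sigma(H\mid I_2)}_{(2T)}>2\delta .
\end{equation}
Let $M(n,t,\tau,\alpha)$ be the largest cardinality of such a code of length $n$ with
$$
T=\lfloor\tau n\rfloor,\qquad \delta=\sqrt{\alpha n}/t .
$$
Let $R_*(t,\tau,\alpha)$ and $R^*(t,\tau,\alpha)$ be the lower and upper limits of $n^{-1}\log M(n,t,\tau,\alpha)$ as $n\to\infty$.

\begin{remark}\label{rem::size}
The Hamming and Euclidean light complete traceability codes of~\cite{egorova2020,vorobyev} correspond to $\delta=0$ and $T=0$, but they also separate coalitions of different sizes. So our upper bounds apply to them, and our lower bound does not. With a code from Definition~\ref{def::code}, a dealer who does not know $\abs I$ finds at most one consistent coalition of each size $1,\ldots,t$.
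\end{remark}

Without noise, Definition~\ref{def::code} is essentially that of a signature code for the binary adder channel, or of a binary $B_t$-code. The classical bounds are
$$
\frac{\log t}{4t}(1+o(1))\le R_*(t,0,0)\le R^*(t,0,0)\le\frac{\log t}{2t}(1+o(1)),
$$
see~\cite{dyachkov,poltyrev} and the more recent account~\cite{gu}. The lower bound comes from random coding. With noise, the closest result is that of~\cite{vorobyev}. If its random coding argument is restricted to coalitions of equal size, it gives
\begin{equation}\label{eq::random}
R_*(t,\tau,0)\ge(1-2\tau)\frac{\log t}{4t}(1+o(1)),\qquad\tau<1/4 .
\end{equation}
Euclidean noise is handled there by reduction to Hamming noise, which in our setting replaces $1-2\tau$ by $1-2\tau-4\alpha$. Adversarial noise in the adder channel and in coin weighing is also studied in~\cite{bshouty,erdogan,liwang}.

The upper bounds follow from the arguments of Singleton, Plotkin and~\cite{dyachkov}.

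\begin{proposition}\label{pr::upper}
1. For $\tau<1/2$ we have $R^*(t,\tau,\alpha)\le(1-2\tau)\frac{\log t+O(1)}{2t}$.\\
2. If $4\tau+8\alpha>1$, then $M(n,t,\tau,\alpha)$ stays bounded as $n\to\infty$.
\end{proposition}

\begin{proof}
1. Delete $2T$ rows of $H$. By~\eqref{eq::distance}, different sets of $t$ columns still have different sums. For a uniformly random set of $t$ columns, each coordinate of the sum is hypergeometric with variance at most $t/4$. An integer random variable with such a variance has entropy at most $\frac12\log\left(2\pi e\left(\frac t4+\frac1{12}\right)\right)$. Therefore
$$
\log\binom Mt\le(n-2T)\left(\tfrac12\log t+O(1)\right).
$$

2. Let $M>t$. Add the same $t-1$ other users to each of two given users. Then~\eqref{eq::distance} shows that the Hamming distance between their columns exceeds $2T+4\alpha n$. The average distance between two columns of a binary matrix is at most $\frac{nM}{2(M-1)}$. Since $2\tau+4\alpha>1/2$, this bounds $M$.
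\end{proof}

\section{Optimal rate of complete traceability codes for known size}\label{sec::main result}

Our main result is that the first bound of Proposition~\ref{pr::upper} is attained everywhere below the threshold in the second.

\begin{theorem}\label{th::main}
For fixed $\tau,\alpha\ge0$ with $4\tau+8\alpha<1$, both $R_*(t,\tau,\alpha)$ and $R^*(t,\tau,\alpha)$ are equal to
$$
\frac{(1-2\tau)\log t}{2t}(1+o(1)),\qquad t\to\infty .
$$
\end{theorem}

We derive it from a statement about sums, in which sizes may differ and users may be repeated.

\begin{theorem}\label{th::sums}
Fix $0\le\tau<1/4$ and $\varepsilon>0$. If $t$ is large enough, and $n$ is large enough in terms of $t$, then there is a binary $n\times M$ matrix with
$$
\frac{\log M}{n}\ge(1-2\tau-\varepsilon)\frac{\log t}{2t}
$$
such that any two distinct multisets $I_1,I_2$ of at most $t$ users each satisfy
$$
\Bigl\lVert\sum_{x\in I_1}\h_x-\sum_{x\in I_2}\h_x\Bigr\rVert_{(2\lfloor\tau n\rfloor)}^2\ge\Bigl(\frac12-2\tau-\varepsilon\Bigr)n .
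$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::main}]
Take any $\varepsilon<\frac12-2\tau-4\alpha$. Dividing the last inequality by $\abs{I_1}^2=\abs{I_2}^2\le t^2$ gives~\eqref{eq::distance}. The upper bound is in Proposition~\ref{pr::upper}.
\end{proof}

\begin{corollary}
In each of the following problems the optimal rate of binary codes, as $n\to\infty$ and then $t\to\infty$, is $(1-2\tau)\frac{\log t}{2t}(1+o(1))$.\\
1. Recover a set of at most $t$ columns, of unknown size, from its sum with $\lfloor\tau n\rfloor$ entries corrupted, where $\tau<1/4$.\\
2. Recover the weights of a linear attack from $\sum_x\lambda_x\h_x+\bs e$, where the $\lambda_x$ are nonnegative multiples of $1/t$ with sum $1$, the vector $\bs e$ is a $(\lfloor\tau n\rfloor,\sqrt{\alpha n}/t)$-noise, and $4\tau+8\alpha<1$.
\end{corollary}

Indeed, Theorem~\ref{th::sums} solves both problems, and the proof of the upper bound used only sets of exactly $t$ users.

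The proof of Theorem~\ref{th::sums} has two parts. Power sums over a large field identify $t$ users with no redundancy, as in the construction of Bose and Chowla~\cite{bose}. We first rewrite them as very sparse vectors, with almost no loss. We then turn sparse vectors into binary words. Each binary coordinate will carry a digit from an alphabet of size about $\sqrt t$, and the words will resist noise almost like those of an MDS code.

From now on $t$ is large, and all lengths are large in terms of $t$. Except in Lemma~\ref{lem::nonrigid}, the symbol $o(1)$ refers to $t\to\infty$ and is uniform in the length.

\subsection{Sparse vectors with distinct sums}

Vectors indexed by users form a \emph{$B_t$-family} if distinct multisets of at most $t$ users have distinct sums.

\begin{proposition}\label{pr::sparse}
For every large $t$ there are a prime $p$ with $\log p\ge\log^{10}t$ and a number $\eta=t^{-1+o(1)}$ with the following property. For every large $N$ there is a $B_t$-family
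$$
(\bs u_x,\bs u'_x)\in\F_p^{N}\times\F_p^{N'},\qquad x\in[M],
$$
with $\wt(\bs u_x)\le\eta N$ for all $x$, $\ N'\le N/\log^5t$, and $t\log M\ge(1-o(1))N\log p$.
\end{proposition}

We need two lemmas. The first is a version of the theorem of Dvir and Liu~\cite{dvirliu} that Toeplitz matrices are not rigid. We include a proof because our field grows with the matrix. It follows their plan, and treats Kronecker products in the spirit of~\cite{alman,kivva}.

\begin{lemma}\label{lem::nonrigid}
Let $\ell$ be a prime, $\ell\to\infty$. Consider the matrix $(\gamma^a)$ with rows $0\le a\le\ell-2$ and columns $\gamma\in\F_\ell$. Over $\F_\ell$, it is the sum of a matrix of rank at most $\ell/\log^{30}\ell$ and a matrix whose columns have weight at most $\ell^{o(1)}$.
\end{lemma}

\begin{proof}
Say that a matrix has type $(R,w)$ if it is the sum of a matrix of rank at most $R$ and a matrix with columns of weight at most $w$. Taking submatrices and rescaling rows or columns preserve the type. A product of matrices of types $(R_1,w_1)$ and $(R_2,w_2)$ has type $(R_1+R_2,w_1w_2)$.

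\textit{Choice of a modulus.} Put $y=(\log\ell)^{1.01}$. There are at least $y/(\log y)^{O(1)}$ primes $q\in(y,2y]$ such that $q-1$ has no prime factor above $y^{0.3}$; see~\cite{bakerharman} and~\cite[Theorem~1.1]{lichtman}. Only $O(y^{0.85})$ integers up to $2y$ are divisible by a perfect power greater than $y^{0.3}$. So we may also require that all prime powers dividing $q-1$ are at most $y^{0.3}$. Multiply distinct primes of this kind until the product $Q=q_1\cdots q_k$ reaches $2\ell$. At most $\log\ell$ primes are needed, so there are enough of them. We have
$$
2\ell\le Q\le4y\ell,\qquad Q\ge y^k,\qquad k\ge y^{0.99}.
$$
The least common multiple $\Lambda$ of the numbers $q_i-1$ is at most $\exp(O(y^{0.3}))$, and $\ell\nmid Q\Lambda$. The extension $\mathbb E$ of $\F_\ell$ of degree $\Lambda\varphi(\Lambda)$, where $\varphi$ is Euler's function, contains roots of unity of orders $Q$ and $\Lambda$. We work over $\mathbb E$ and write $F_j=(\zeta^{ab})_{0\le a,b<j}$, where $\zeta$ has order $j$.

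\textit{Factorization of $F_Q$.} Let $q$ be one of the $q_i$. Let $C$ be the $q\times q$ matrix whose columns are the indicator of $0$ and the multiplicative characters modulo $q$, extended by zero. The matrix $F_q$ sends a nontrivial character to a multiple of its inverse, and it preserves the span of the other two columns. Hence $F_q=CZC^{-1}$, where $Z$ has type $(0,2)$.

Split $\F_q^*$ into cyclic groups of prime power orders $d_1,d_2,\ldots$. There are at most $\log(2y)$ of them, and $C=1\oplus\bigotimes_jF_{d_j}$. Thus an index of a row or column is either special or a string of digits $0\le a_j<d_j$. Write each $F_{d_j}$ and each $F_{d_j}^{-1}$ as a product of a permutation matrix, a lower triangular matrix and an upper triangular matrix.

Up to the order of rows and columns, $F_Q=\bigotimes_iF_{q_i}$. So $F_Q$ is a product of permutation matrices, one matrix of type $(0,2^k)$, and four matrices of the form
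\begin{equation}\label{eq::triangular}
\bigotimes_{i=1}^k\Bigl(1\oplus\bigotimes_jT_{ij}\Bigr),
\end{equation}
where the $T_{ij}$ are all lower triangular or all upper triangular.

\textit{The type of~\eqref{eq::triangular}.} Define the height of an index as the sum of all its digits, where special components contribute $0$. For a random index this is a sum of $k$ independent variables with values in $[0,y^{0.3}\log(2y)]$. By Hoeffding's inequality~\cite{hoeffding}, the height differs from its mean by more than $k$ for at most $R=Q\exp(-y^{0.38})$ indices. Replace these rows and columns by zeros. The change has rank at most $2R$.

Take a remaining nonzero entry. Its row and column are special in the same components. The differences between their digits all have the sign prescribed by triangularity, and their absolute values add up to at most $2k$. So each column has weight at most
$$
\binom{k\lceil\log(2y)\rceil+2k}{2k}\le(O(\log y))^{2k}=Q^{o(1)} .
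$$
It follows that $F_Q$ has type $(8R,\ell^{o(1)})$.

\textit{Return to $\F_\ell$.} Every matrix $(f(a+b))_{a,b\in\Z/Q\Z}$ equals $F_QDF_Q$ for a diagonal $D$, so it has type $(16R,\ell^{o(1)})$. Let $\omega$ generate $\F_\ell^*$. Since $ab=\binom{a+b}2-\binom a2-\binom b2$ and $Q\ge2\ell$, the matrix $(\omega^{ab})_{0\le a,b\le\ell-2}$ is a rescaled submatrix of such a matrix. Apply to all entries of its decomposition an $\F_\ell$-linear projection $\mathbb E\to\F_\ell$. Zeros stay zeros, and the rank is multiplied by at most $[\mathbb E:\F_\ell]$. The resulting rank is at most $\ell\exp(O(y^{0.3})-y^{0.38})\le\ell/\log^{30}\ell$. Finally, the column $\gamma=0$ has weight one.
\end{proof}

Now put
$$
r=\lceil\log^{2/3}t\rceil,\qquad s=\lfloor t^{1/(r+1)}\rfloor,\qquad m=s^r,\qquad b=rs,
$$
and let $B=2^\nu$ be the power of two with $b\log^2s\le B<2b\log^2s$. Then
\begin{equation}\label{eq::parameters}
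\log s\sim\log^{1/3}t,\quad r\sim\log^2s,\quad m=t^{1-o(1)},\quad m=o(t),\quad Bb^{2\nu}=t^{o(1)} .
\end{equation}
For elements $\gamma_1,\ldots,\gamma_r$ of a commutative ring, the \emph{monomial vector} $\mu(\bs\gamma)$ consists of the $m$ products $\gamma_1^{a_1}\cdots\gamma_r^{a_r}$ with $0\le a_j<s$. Each product has degree less than $b$.

The second lemma moves monomial vectors from one field to another. We use it once with evaluation on a curve, as in the multiplication algorithm of~\cite{chudnovsky}, and once with reduction modulo small primes, as in the work of Kedlaya and Umans~\cite{kedlaya}.

\begin{lemma}\label{lem::lift}
Let $A$ be a commutative ring, $\K$ a commutative $A$-algebra, and $\pi:A^c\to\K$ an $A$-linear map. Let $Y\subset A^c$ satisfy $\pi(Y)=\K$. Let $A_0\subset A$ and $\bs\beta\in\K^\nu$ be such that every element of $\K$ is the value at $\bs\beta$ of a multilinear polynomial with coefficients in $A_0$. Then for all $v\in\K$ and $\bs\gamma\in\K^r$ there is $\bs X\in(A^c)^m$ with the following properties.\\
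1. Applying $\pi$ to the entries of $\bs X$ gives $v\mu(\bs\gamma)$.\\
2. Each entry of $\bs X$ is a sum of at most $B^b$ terms. Each term is a product of one element of $Y$ and fewer than $b$ elements of $A_0$.\\
3. Let $\psi$ be a homomorphism from $A$ to a field with at least $b$ elements. Then each of the $c$ components of $\psi(\bs X)$ is a linear combination of at most $b^\nu$ monomial vectors.
\end{lemma}

\begin{proof}
Write $\gamma_j=\Gamma_j(\bs\beta)$, where $\Gamma_j$ is multilinear with coefficients in $A_0$. The entries of $\mu(\Gamma_1,\ldots,\Gamma_r)$ have degree less than $b$ in each variable. Define an $A$-linear map $\lambda$ from such polynomials to $A^c$ by sending each monomial $f$ to an element of $Y\cap\pi^{-1}(vf(\bs\beta))$. Let $\bs X$ be obtained by applying $\lambda$ to the entries of $\mu(\Gamma_1,\ldots,\Gamma_r)$.

By linearity $\pi(\lambda(f))=vf(\bs\beta)$ for all $f$, which gives Claim~1. Claim~2 follows by expanding the products, since each $\Gamma_j$ has at most $B$ terms. After we apply $\psi$, each component of $\lambda$ becomes a linear functional on polynomials over the field. By interpolation, it is a linear combination of evaluations at the points of a grid of size $b^\nu$. Each evaluation turns $\mu(\Gamma_1,\ldots,\Gamma_r)$ into a monomial vector. This gives Claim~3.
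\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr::sparse}]
Choose a prime $P$ with $2^{B/2-1}<P<2^{B/2}$ and put $q=P^2$. Note that $P>t$. There is a sequence of curves over $\F_q$ whose genera $g$ tend to infinity, with the ratio of consecutive genera tending to $1$, and with at least $(P-2)g$ rational points each. The modular curves of prime level have these properties~\cite{tvz}.

Take one such curve and put
$$
D=Bg,\qquad D'=D+2bg=(1+o(1))D .
$$
Fix a rational point $\infty$ and $D'$ other rational points. Since $D\ge4g+3$, the curve has a place of degree $D$~\cite[Corollary~5.2.10]{stichtenoth}. Let $\K$ be its residue field. The users are the nonzero elements of $\K$, so $M=q^D-1$.

Let $J=\lceil t/m\rceil$, so that $Jm=(1+o(1))t$. Give user $x$ the vector $(x,x^2,\ldots,x^{Jm})$. By Newton's identities and $P>t$, the first $t$ power sums determine a multiset of at most $t$ nonzero elements. So this is a $B_t$-family. Each vector consists of $J$ blocks
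$$
x^{jm+1}\mu(x,x^s,\ldots,x^{s^{r-1}}),\qquad0\le j<J .
$$
We transform these vectors in three steps. At each step a sum of at most $t$ new vectors determines the sum of the corresponding old vectors, so the $B_t$ property is kept.

\textit{Step 1: from $\K$ to $\F_q$.} Let $A$ be the ring of functions that are regular outside $\infty$. Let $\mathcal L(j)\subset A$ consist of those with a pole of order at most $j$, and let $\pi:A\to\K$ be the residue map. Put $A_0=\mathcal L(2g-1)$ and $Y=\mathcal L(D+2g-1)$. By the Riemann--Roch theorem, $\pi(Y)=\K$, and $V_0=\pi(A_0)$ has dimension $g$ over $\F_q$.

If a subspace $V\subset\K$ satisfies $\abs V^2\le\abs\K$, then some $\beta\in\K^*$ is not a quotient of two nonzero elements of $V$. In that case $V+\beta V$ has twice the dimension of $V$. Since $D=2^\nu g$, we can choose $\beta_1,\ldots,\beta_\nu$ so that the spaces $V_j=V_{j-1}+\beta_jV_{j-1}$ end with $V_\nu=\K$.

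Thus Lemma~\ref{lem::lift} applies to every block, with $c=1$. The entries of $\bs X$ lie in $\mathcal L(D'-1)$, and a function in this space is determined by its values at the $D'$ chosen points. We record these values. Each user now has $JD'$ blocks in $\F_q^m$, and each block is a linear combination of at most $b^\nu$ monomial vectors.

\textit{Step 2: from $\F_q$ to small primes.} Let $1,\beta$ be a basis of $\F_q$ over $\F_P$. Use Lemma~\ref{lem::lift} for the $\Z$-algebra $\F_q$, with
$$
\pi(y_1,y_2)=y_1+y_2\beta,\qquad Y=\{0,\ldots,P-1\}^2,\qquad A_0=\{0,1\}.
$$
Take $\beta_j=2^{2^{j-1}}$ for $j<\nu$ and $\beta_\nu=\beta$. The hypothesis of the lemma holds by binary expansion, since $P<2^{B/2}$.

Lift each term of each block and add the results. A block becomes two integer blocks with entries in $[0,U]$, where $U=b^\nu B^bP$. Modulo any prime $\ell>b$, each integer block is a linear combination of at most $b^{2\nu}$ monomial vectors.

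We have $\log(tU)=(1+o(1))B/2$. Multiply consecutive primes $\ell>b$ until their product $W$ exceeds $tU$. By the prime number theorem all these primes are at most $B$, so $\log W=(1+o(1))B/2$. A sum of at most $t$ integer blocks is determined by its residues modulo these primes.

\textit{Step 3: sparsification.} Fix one of the primes $\ell$. By Lemma~\ref{lem::nonrigid}, there is a subspace $V\subset\F_\ell^s$ of dimension at most $B/\log^{30}s$ such that every vector $(1,\gamma,\ldots,\gamma^{s-1})$ differs from an element of $V$ in at most $s^{o(1)}$ positions. A monomial vector is a tensor product of $r$ such vectors. Expand this product. One term has weight at most $m^{o(1)}$, and every other term has a factor from $V$. These other terms lie in a fixed subspace $V^{(\ell)}\subset\F_\ell^m$ of dimension at most
$$
rs^{r-1}\dim V=O(m/\log^{24}s)\le m':=\lfloor m/\log^5t\rfloor .
$$
By~\eqref{eq::parameters}, each block modulo $\ell$ is therefore the sum of a vector of weight $t^{o(1)}$ and a vector of $V^{(\ell)}$. Record the first vector, and the coordinates of the second in a fixed basis. This gives an element of $\F_\ell^m\times\F_\ell^{m'}$, from which the block is recovered by a fixed linear map.

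Combine the records for all $\ell$ by the Chinese remainder theorem into a vector with entries in $\{0,\ldots,W-1\}$. There are at most $B$ primes, so its first $m$ entries still include only $t^{o(1)}$ nonzero ones. Read this vector modulo a prime $p\in(tW,2tW)$. A sum of at most $t$ such vectors modulo $p$ determines their sum over $\Z$.

Let $\bs u_x$ collect the sparse parts of all $2JD'$ blocks of user $x$, and let $\bs u_x'$ collect the remaining parts. Then $N=2JD'm$, $N'\le N/\log^5t$ and $\wt(\bs u_x)\le t^{o(1)}N/m$. Also $\log p=(1+o(1))B/2\ge\log^{10}t$, and
$$
N\log p=(1+o(1))tDB=(1+o(1))t\log M .
$$
For fixed $t$, the length $N$ is proportional to $g$. Since the ratio of consecutive genera tends to $1$, padding with zeros gives all large $N$.
\end{proof}

\subsection{An auxiliary binary code}

Sparse vectors alone cannot resist noise, since two coalitions may differ in a single user. We will add to each word a dense part of very low rate, taken from the next lemma. It applies the distance amplification of~\cite{abnnr} to a code of Gallager~\cite{gallager}. Claims 1 and 2 let the dense part avoid prescribed positions, as in coding for memory with defects~\cite{kuznetsov}.

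\begin{lemma}\label{lem::dense}
For every $\varepsilon>0$ there is a constant $K_0$ with the following property. For all large $n_0$ divisible by $128$, there are a set $\mathcal A\subset\{0,\pm1\}^{n_0}$ and a map $\phi:\mathcal A\to\{0,1\}^{n_1}$ with $n_1=O_\varepsilon(n_0)$ such that:\\
1. For any $n_0/4$ or fewer coordinates, at least $2^{n_0/2}$ vectors of $\mathcal A$ vanish on all of them.\\
2. Each coordinate of $\phi(\bs a)$ depends on a fixed set of at most $K_0$ coordinates of $\bs a$, and is zero when they are all zero.\\
3. If $\bs a_x\in\mathcal A$, $c_x\in\Z$ and $\sum c_x\bs a_x\ne0$, then no value occurs in more than $(1/2+\varepsilon)n_1$ coordinates of $\sum c_x\phi(\bs a_x)$.
\end{lemma}

\begin{proof}
By~\cite{gallager}, there is a constant $\kappa>0$ and a binary matrix with $n_0$ columns and $3n_0/128$ rows of weight $128$ whose kernel over $\F_2$ has minimum distance at least $\kappa n_0$. A nonzero vector in its kernel over $\Z$ also has weight at least $\kappa n_0$: divide it by the greatest common divisor of its entries and reduce modulo $2$. Let $\mathcal A$ consist of the vectors of this integer kernel with entries $0,\pm1$.

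At least $2^{3n_0/4}$ binary vectors vanish on the given coordinates. They have at most $129^{3n_0/128}<2^{n_0/4}$ different integer syndromes, so at least $2^{n_0/2}$ of them share one. Subtracting one of these vectors from all of them proves Claim~1.

Let $K_0=\lceil2/(\kappa\varepsilon)\rceil$. Choose $n_0$ tuples of $K_0$ coordinates so that every set of at least $\kappa n_0$ coordinates meets all but at most $\varepsilon n_0$ tuples. A random choice fails with probability at most $4^{n_0}\exp(-\kappa K_0\varepsilon n_0)<1$. The map $\phi$ has one coordinate for each tuple and each function $f:\{0,\pm1\}^{K_0}\to\{0,1\}$ with $f(\bs0)=0$. This coordinate is $f$ applied to the restriction of $\bs a$ to the tuple. Claim~2 is clear.

Suppose that a tuple meets the support of $\sum c_x\bs a_x$. Then for some nonzero pattern on this tuple, the coefficients $c_x$ of the vectors showing that pattern have a nonzero sum. Changing $f$ at this pattern changes the corresponding coordinate of $\sum c_x\phi(\bs a_x)$. So any given value occurs for at most half of the functions $f$. This applies to all but $\varepsilon n_0$ tuples, which proves Claim~3.
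\end{proof}

\subsection{From sparse vectors to noise-resistant binary words}

\begin{proof}[Proof of Theorem~\ref{th::sums}]
We may assume that $\varepsilon<1/10$, and it is enough to prove the theorem with $5\varepsilon$ in place of $\varepsilon$. Constants in $O(\cdot)$ may depend on $\varepsilon$. Take $p$ and $\eta$ from Proposition~\ref{pr::sparse}; the other letters from its proof are now free. Put
$$
\rho=2\tau+3\varepsilon,\qquad\xi=\log^{-5}t,\qquad K=\lceil3/\xi^2\rceil,\qquad k=\lceil\log t\rceil .
$$
Let $Q$ be the largest prime for which $\Delta=k^2Q^2$ satisfies $\Delta K\eta\le1$. Let $L=\lfloor Q/\log^7t\rfloor$, and let $d$ be the least integer with $L^{d-1}\ge t^3p$. Then
$$
\Delta=t^{1+o(1)},\qquad L=t^{1/2+o(1)},\qquad L^d=p^{1+o(1)},\qquad d\ge\log^9t .
$$

Let $n=n'd$, where $\Delta$ divides $n'$. Other lengths are treated at the end. We view a vector $\bs z$ of length $n$ as an array with rows $\bs z(1),\ldots,\bs z(n')$ of length $d$. The rows are split into \emph{bands} of $\Delta$ rows. A \emph{cell} consists of the $\Delta$ positions in one band and one column.

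Take the family from Proposition~\ref{pr::sparse} with $N=\lfloor(1-\rho)n'\rfloor$. It satisfies
\begin{equation}\label{eq::rate}
\log M\ge(1-\rho-o(1))\frac{n\log t}{2t}.
\end{equation}
We will keep at least a quarter of its users. Their words will have the form
$$
\h_x=\bs w_x-\bs z_x+\overline{\phi(\bs a_x)} .
$$
Here $\bs z_x$ encodes $\bs u_x$ in base $L$, the vector $\bs w_x$ makes the difference binary, and the last term is the dense part.

\textit{Step 1: lines.} Choose $O(\log^2t)$ partitions of a cell into $k^2$ parts of size $Q^2$, so that any $k$ positions lie in different parts of some partition. A random partition separates $k$ given positions with probability at least $1/2$, so $k\lceil\log\Delta\rceil+1$ partitions suffice. Do this in every cell, and identify every part with the plane $\F_Q^2$. Call a line in such a plane \emph{admissible} if its slope is one of $0,\ldots,L-1$. The total number of admissible lines is $O(nL\log^2t/Q)=O(n/\log^5t)$. Let $\mathcal W$ be the set of combinations of their indicator vectors with integer coefficients in $[-t,t]$. Then $\log\abs{\mathcal W}=O(n/\log^4t)$.

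\textit{Step 2: placing the dense part.} Apply Lemma~\ref{lem::dense} with $n_0=128\lceil n/\log^2t\rceil$. Let $\mathcal B=\{-t,\ldots,t\}^{n_1}$, so that $\log\abs{\mathcal B}=O(n/\log t)$. Call $\bs b\in\mathcal B$ \emph{spread} if no value occurs in it more than $(1/2+\varepsilon)n_1$ times.

Choose a random map $\iota:[n]\to[n_1]$, and write $\overline{\bs b}$ for the vector with entries $b_{\iota(j)}$, $j\in[n]$. For fixed $\bs w$ and spread $\bs b$, the entries of $\bs w+\overline{\bs b}$ vanish independently, each with probability at most $1/2+\varepsilon$. We have $\abs{\mathcal W}\abs{\mathcal B}\exp(-2\varepsilon^2n)<1$. So by Hoeffding's inequality we can fix $\iota$ such that
\begin{equation}\label{eq::spread}
\wt(\bs w+\overline{\bs b})\ge(1/2-2\varepsilon)n\quad\text{for all }\bs w\in\mathcal W\text{ and all spread }\bs b\in\mathcal B .
\end{equation}
Let $\mathcal V=\{\bs w+\overline{\bs b}:\bs w\in\mathcal W,\ \bs b\in\mathcal B\}$. Then $\abs{\mathcal V}\le2^n$.

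\textit{Step 3: adding redundancy.} Let $G$ be a random $n'\times N$ matrix over $\F_p$ with independent rows. Each row is a combination of $K$ independent uniformly chosen unit vectors, with independent uniform coefficients. We claim that with probability at least $1-2^{-n'}$, every $S\subset[n']$ satisfies
\begin{equation}\label{eq::mds}
\dim\{\bs u\in\F_p^N:\supp(G\bs u)\subset S\}\le\max(0,\abs S-\rho n')+\xi n' .
\end{equation}

Expose the rows outside $S$ one at a time. Call a row idle if the span of the previous rows has codimension at least $\xi N$ and contains this row. A subspace of such codimension misses at least $\xi N$ unit vectors. So the conditional probability that a row is idle is at most $(1-\xi)^K+1/p\le8^{-1/\xi}$. The probability that some $S$ has $\xi n'$ or more idle rows is thus at most $4^{n'}8^{-n'}$. If there are fewer, then the rows outside $S$ have rank at least $\min(n'-\abs S,N)-\xi n'$, which gives~\eqref{eq::mds}.

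\textit{Step 4: digits.} Choose $\bs\theta_1,\ldots,\bs\theta_{n'}\in\F_p^d$ uniformly, independently of each other and of $G$. Call a band \emph{good} for user $x$ if $G\bs u_x$ has at most $k$ nonzero entries in it, and for each such entry $i$ the equation
\begin{equation}\label{eq::digits}
\langle\bs\theta_i,\bs z_x(i)\rangle=(G\bs u_x)_i
\end{equation}
has a solution $\bs z_x(i)\in\{0,\ldots,L-1\}^d$. Use these solutions as rows of $\bs z_x$ in the good bands, and let all other rows be zero. Then~\eqref{eq::digits} holds in every row of every good band.

The entries of $G\bs u_x$ are independent, and each is nonzero with probability at most $K\eta\le1/\Delta$. So a band contains more than $k$ nonzero entries with probability at most $1/k!$. The $L^{d-1}$ digit strings that begin with $1$ are pairwise non-proportional. Hence their products with $\bs\theta_i$ are uniform and pairwise independent. By Chebyshev's inequality, a given equation~\eqref{eq::digits} has no solution with probability at most $p/L^{d-1}\le t^{-3}$. Thus a band fails to be good with probability at most $1/k!+kt^{-3}\le t^{-2}$.

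Discard the users for whom the fraction of bands that are not good exceeds $4t^{-2}$. By Markov's inequality, applied twice, at least half of the users remain with probability at least $1/2$.

\textit{Step 5: the digits cannot be cancelled.} Put $A=\lceil2tkL/\Delta\rceil=L^{1+o(1)}$. Suppose that $G$ satisfies~\eqref{eq::mds}. We claim that the following holds with probability tending to $1$ as $n\to\infty$.

\begin{quote}
$(*)$ Let $\bs u\in\F_p^N$ and $\bs v\in\mathcal V$, and let $E\subset[n']$ have size at most $8n'/t$. Let $\bs z\in\Z^n$ satisfy $\norm{\bs z}_1\le An$, $\norm{\bs z}_\infty<p$ and
$$
\langle\bs\theta_i,\bs z(i)\rangle=(G\bs u)_i\quad\text{for all }i\notin E .
$$
Put $S=\{i\notin E:\bs z(i)\ne\bs0\}$ and $\omega=\abs S/n'$. Then the rows in $S$ contain at least $(\min(\omega,\rho)-\varepsilon)n$ entries of $\bs v-\bs z$ of absolute value greater than $1/\varepsilon$.
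\end{quote}

Let $\Omega$ be the set of positions of these large entries. There are $2^{O(n)}$ choices of $S$, $E$, $\Omega$ and $\bs v$. Fix one with $\abs\Omega<(\min(\omega,\rho)-\varepsilon)n$.

The vector $G\bs u$ must be supported in $S\cup E$. By~\eqref{eq::mds}, this leaves at most $p^{(\max(0,\omega-\rho)+o(1))n'}$ choices of $\bs u$.

Next we count the restrictions of $\bs z$ to the rows in $S$. An entry outside $\Omega$ has at most $2/\varepsilon+1$ possible values. Write an entry in $\Omega$ as $\pm(Aa+a')$ with integers $a\ge0$ and $0\le a'<A$. The numbers $a$ add up to at most $n$, so they can be chosen in at most $4^n$ ways. Since $L^n=p^{(1+o(1))n'}$ and $2^{O(n)}=p^{o(1)n'}$, the number of restrictions is at most
$$
2^{O(n)}A^{\abs\Omega}\le p^{(\min(\omega,\rho)-\varepsilon+o(1))n'} .
$$

Together these are at most $p^{\abs S-(\varepsilon-o(1))n'}$ choices. For each of them the rows $\bs z(i)$ with $i\in S$ are nonzero modulo $p$, so the equations for these rows hold with probability $p^{-\abs S}$. Hence $(*)$ fails with probability at most $p^{-(\varepsilon-o(1))n'}$.

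We now fix $G$ and the $\bs\theta_i$ so that~\eqref{eq::mds} and $(*)$ hold and at least half of the users remain.

\textit{Step 6: making the digits binary.} We use the fact that lines through a point meet nowhere else, as in majority logic decoding and in codes for private information retrieval~\cite{fazeli}. In each cell, $\bs z_x$ has at most $k$ nonzero entries. Choose a partition that puts them in different planes. For an entry equal to $a$, take $a$ admissible lines through its position in its plane. Let $\bs w_x$ be the sum of the indicator vectors of all the lines taken.

The vector $\bs w_x-\bs z_x$ is $0$ at the chosen positions, $1$ at the other points of these lines, and $0$ elsewhere. So it is binary, and its weight is at most $nL/Q\le n/\log^7t$.

\textit{Step 7: choosing the dense part.} Let
$$
\mathcal E=\{(\bs u,\bs u')\in\F_p^N\times\F_p^{N'}:\wt(G\bs u)\le\rho n'\}.
$$
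By~\eqref{eq::mds}, $\abs{\mathcal E}\le2^{n'}p^{2\xi n'}$, so $\log\abs{\mathcal E}=O(n/\log^4t)$. Put $R=\lfloor n_0/(4\log p)\rfloor$. Then $p^R>\abs{\mathcal E}$, so a random choice gives a linear map $\Psi:\F_p^N\times\F_p^{N'}\to\F_p^R$ that vanishes at no nonzero element of $\mathcal E$.

Call $\bs a\in\mathcal A$ \emph{allowed} for $x$ if $\overline{\phi(\bs a)}$ vanishes on the support of $\bs w_x-\bs z_x$. By Claim~2 of Lemma~\ref{lem::dense}, it suffices that $\bs a$ vanishes on a certain set of at most $K_0n/\log^7t\le n_0/4$ coordinates. By Claim~1, at least $2^{n_0/2}$ vectors are allowed. Among them we can find $2^{n_0/2}/3$ that are nonzero and pairwise non-proportional over $\F_p$.

Let $\Theta$ be a uniformly random $R\times n_0$ matrix over $\F_p$. By Chebyshev's inequality, with probability at least $1-3\cdot2^{-n_0/4}$ some allowed vector $\bs a_x$ satisfies
\begin{equation}\label{eq::hash}
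\Theta\bs a_x=\Psi(\bs u_x,\bs u'_x).
\end{equation}
Fix $\Theta$ for which this holds for at least half of the remaining users, and discard the others. The words $\h_x=\bs w_x-\bs z_x+\overline{\phi(\bs a_x)}$ are binary, and by~\eqref{eq::rate} the code has the required rate.

\textit{Step 8: the distance.} Let $I_1\ne I_2$ be multisets of at most $t$ users. Let $c_x$ be the multiplicity of $x$ in $I_1$ minus its multiplicity in $I_2$. Put
$$
\bs y=\sum c_x\h_x,\qquad\bs b=\sum c_x\phi(\bs a_x),
$$
and define $\bs u,\bs u',\bs z,\bs w,\bs a$ as the same combinations of $\bs u_x,\bs u'_x,\bs z_x,\bs w_x,\bs a_x$. Then $\bs w\in\mathcal W$, $\bs b\in\mathcal B$, and $\bs y=\bs v-\bs z$ with $\bs v=\bs w+\overline{\bs b}\in\mathcal V$. The $B_t$ property gives $(\bs u,\bs u')\ne\bs0$.

Let $E$ be the union of the bands that are not good for some user of $I_1$ or $I_2$. Then $\abs E\le8n'/t$. Each $\bs z_x$ has $\norm{\bs z_x}_1\le kLn/\Delta$, so $\norm{\bs z}_1\le An$. Also $\norm{\bs z}_\infty\le tL<p$. By~\eqref{eq::digits}, property $(*)$ applies. Let $S$ and $\omega$ be as defined there.

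\textit{The first case $\omega\ge\rho-\varepsilon$.} At least $(2\tau+\varepsilon)n$ entries of $\bs y$ exceed $1/\varepsilon$ in absolute value. After $2\lfloor\tau n\rfloor$ entries are deleted, the squared norm is at least $n/\varepsilon$.

\textit{The second case $\omega<\rho-\varepsilon$.} Now $\wt(G\bs u)\le\abs S+\abs E\le\rho n'$, so $(\bs u,\bs u')$ is a nonzero element of $\mathcal E$. By~\eqref{eq::hash}, $\Theta\bs a\ne\bs0$, and hence $\bs a\ne\bs0$. Claim~3 of Lemma~\ref{lem::dense} shows that $\bs b$ is spread, and~\eqref{eq::spread} gives $\wt(\bs v)\ge(1/2-2\varepsilon)n$.

Outside the rows in $S\cup E$ we have $\bs y=\bs v$. By $(*)$, the rows in $S$ contain at most $\varepsilon n$ zeros of $\bs y$. The rows in $E$ contain at most $\varepsilon n$ positions. So $\wt(\bs y)\ge(1/2-4\varepsilon)n$. Since $\bs y$ has integer entries, its squared norm after the deletion is at least $(1/2-2\tau-4\varepsilon)n$.

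Finally, an arbitrary length is reached by appending fewer than $d\Delta$ zero rows to the code matrix. This changes the counts above by an amount that does not grow with $n$, which is absorbed by passing from $4\varepsilon$ to $5\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec::conclusion}

For averaging attacks by coalitions of known size, we found the leading term of the optimal rate for large $t$ at all noise levels off the line $4\tau+8\alpha=1$. Below this line the rate is $(1-2\tau)\frac{\log t}{2t}(1+o(1))$, which is twice the random coding bound~\eqref{eq::random}.

The main remaining question is whether the same rate is possible when the size is unknown, as in~\cite{egorova2020,vorobyev}. For sizes $t$ and $2t/3$, a collision reads $2\sum_{x\in I_1}\h_x=3\sum_{x\in I_2}\h_x$, and our use of Newton's identities does not exclude it. Arbitrary weights lead to a similar difficulty. It resembles the problem of finding the redundancy of nonbinary codes of fixed distance; see~\cite{yekhanin} for recent progress there.

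Our proof uses random choices and needs very large $t$. It would be useful to attain the same rate under noise with an explicit construction and a fast decoder.

\end{document}
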